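# Learning Positive Bayesian Networks with Two Parents per Variable in Polynomial Time without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a discrete Bayesian network from samples when nothing is known about its graph beyond a bound on the in-degree. Polynomially many samples suffice for every constant in-degree, and the Chow–Liu algorithm is efficient for in-degree one. Finding an efficient algorithm for larger in-degree is an open problem. We solve it for in-degree two when the entries of the conditional probability tables are bounded away from zero. Our algorithm runs in polynomial time and returns a network of in-degree two that approximates the probability of every configuration within a factor $e^{\pm\varepsilon}$. It needs no faithfulness, minimum edge strength, variable order or skeleton, and no bound on out-degree or treewidth. The algorithm repeatedly sums out a variable that is almost independent of the rest given at most two others. We construct tolerances for this test under which removing one admissible variable leaves every other one admissible. This prevents errors from compounding over the iterations.

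## 1 Introduction

A Bayesian network with few parents per variable describes a high-dimensional distribution in a form that is easy to store, evaluate and sample. When the in-degree is constant, such a distribution can be learned from polynomially many samples even if the graph is unknown [8, 9]. The algorithms behind these bounds search over exponentially many graphs. Bhattacharyya et al. [6, Section 2.4] pose the design of a polynomial-time algorithm as an outstanding open question.

For in-degree one, likelihood maximization is a spanning tree problem [13], and its sample complexity is well understood [6, 15]. This approach does not extend to two parents. Score maximization is then NP-hard [10], and so is likelihood maximization over polytrees [14]. With three parents, finding a network with the fewest parameters is NP-hard even given an independence oracle [11]. These results do not rule out efficient learning from data that really come from a network of in-degree two.

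Existing efficient methods need further structure. Narasimhan and Bilmes [20] assume bounded treewidth. Choo et al. [12] learn polytrees with a given skeleton, and Bhattacharyya et al. [5] extend this to a given chordal skeleton. Constraint-based methods [22] assume faithfulness, and their finite-sample guarantees need dependences to be bounded away from zero. Gao and Aragam [17] replace faithfulness by conditions on entropies. The closest result to ours is that of Abbeel, Koller and Ng [1], who learn positive networks whose in-degree and out-degree are both bounded. As they point out, their output is a factor graph that need not be representable as a small Bayesian network.

We give an algorithm, PEEL, that learns every network of in-degree two with tables bounded away from zero and returns a network of in-degree two. It finds a variable with a small approximate Markov boundary, sums it out, and continues with the marginal distribution. Recursive elimination of this kind is due to Mokhtarian et al. [19] and Akbari et al. [2], who justify it under faithfulness with exact tests. With two parents, faithfulness can be dropped for the same reason that series–parallel reductions can be applied in any order [16].

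The main difficulty is that the tests are inexact. Consider a Markov chain $a-v-u-b$. It can be generated by drawing $a$, then $b$ given $a$, then $v$ given $(a,b)$, and finally $u$ given $(v,b)$. In this network $v$ is not a sink, but it looks exactly like one. Now give $v$ a further child, through an edge faint enough to pass the test. Summing out $v$ transfers this dependence to the true sink $u$, which may fail the test from then on. Raising the tolerance admits larger mistakes, and the direct analysis loses a constant factor in each of the $n$ iterations. We avoid this loss by letting the tolerance depend on the number of proposed parents and on how strongly they act.

We establish the following results.

- We define *removability* through a quantity called the leak (Definition 2). We prove that removing one removable variable keeps all the others removable (Theorem 1).
- We show that the leak can be estimated in polynomial time, although it involves conditioning on all remaining variables (Proposition 3).
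- We prove that PEEL learns networks with table entries at least $\eta$ in time $2^{\mathrm{poly}(1/\eta)}\,\mathrm{poly}(n,1/\varepsilon)$, with a multiplicative guarantee on every configuration (Theorem 2).

Section 2 fixes the notation and states the problem. Section 3 describes the algorithm and its guarantees, and Section 4 discusses their limits. All proofs are in the appendix.

## 2 Preliminaries and problem description

### 2.1 Terminology

Let $V$ be a set of $n$ variables with values in a finite alphabet $\Sigma$, where $|\Sigma|\ge2$. A *two-parent network* is a distribution
$$P(x)=\prod_{v\in V}P(x_v\mid x_{\mathrm{Pa}(v)}),$$
where the parent sets have size at most two and define a directed acyclic graph. It is *$\eta$-positive* if every factor is at least $\eta$. In that case $|\Sigma|\le1/\eta$.

We write $P_R$ for the marginal on $R\subseteq V$, and we omit braces around singletons. For $u\notin U$, let
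$$\ell_{u|U}(x)=\log P(x_u\mid x_U).$$
For a function $g$ on $\Sigma^V$, $\|g\|_2$ is the norm in $L^2(P)$ and $\|g\|_\infty$ is the maximum of $|g|$. The function is *$u$-free* if it does not depend on $x_u$. Its *oscillation in $u$* is the $u$-free function
$$\operatorname{osc}_u g=\max_{x_u}g-\min_{x_u}g .$$

The *Birkhoff coefficient* of a positive matrix $H$ is
$$\kappa(H)=\tanh\Big(\frac14\max_{i,i',j,j'}\log\frac{H_{ij}H_{i'j'}}{H_{ij'}H_{i'j}}\Big).$$
It is unchanged by transposition and by positive scaling of rows or columns. Multiplying the entries by factors in $[e^{-s},e^s]$ changes it by at most $s$. Birkhoff's theorem [7, 21] states that $\kappa(H)$ is the best Lipschitz constant of $y\mapsto Hy$ on positive vectors, for the projective distance $\operatorname{osc}(\log y-\log y')$. Hence
$$\kappa(HH')\le\kappa(H)\kappa(H'),\qquad \operatorname{osc}(Hg)\le\kappa(H)\operatorname{osc}(g)\ \text{ for row-stochastic }H. \tag{1}$$
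For the second inequality, take $y=e^{sg}$ and $y'=\mathbf 1$, and let $s\to0$.

The *strength* $\kappa(u,v|W)$ is the maximum, over $x_W$, of the Birkhoff coefficient of the matrix $P(x_u,x_v\mid x_W)$.

### 2.2 Problem description

The learner receives $\eta$, an accuracy $\varepsilon\in(0,1)$, a failure probability $\alpha\in(0,1/2)$, and independent samples from an unknown $\eta$-positive two-parent network $P$. With probability at least $1-\alpha$, it must return a two-parent network $\widehat Q$ such that
$$\|\log P-\log\widehat Q\|_\infty\le\varepsilon. \tag{2}$$
This bounds the total variation distance and both Kullback–Leibler divergences by $\varepsilon$. The graph of $\widehat Q$ may differ from that of $P$, since the graph is not identifiable under these assumptions.

## 3 PEEL Algorithm

We begin with exact tests. A *Markov boundary* of $u$ in $R$ is a minimal $S\subseteq R\setminus u$ such that $u$ is independent of the rest of $R$ given $S$. It is unique for strictly positive distributions.

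**Proposition 1.** *Let $P$ be any strictly positive distribution. Starting from $R=V$, repeatedly delete an arbitrary variable whose Markov boundary in $R$ has size at most two. This process empties $R$ if and only if $P$ is a two-parent network. It can be run with at most $\binom n2+n$ conditional independence queries.*

To work with samples, we need to measure how far a set is from containing the Markov boundary. A *family in $R$* is a pair $(u,S)$ with $u\in R$, $S\subseteq R\setminus u$ and $|S|\le2$.

**Definition 1 (Leak).** For $u\in R$ and any $S\subseteq R\setminus u$, let
$$N_{u,S}(g)=\min_f\|\operatorname{osc}_u(g-f)\|_2,\qquad \rho^R_{u,S}(x)=\frac{P(x_u\mid x_{R\setminus u})}{P(x_u\mid x_S)},$$
where $f$ ranges over functions of $(x_u,x_S)$. The *leak* is $\lambda_R(u,S)=N_{u,S}(\rho^R_{u,S})$.

The map $N_{u,S}$ is a seminorm that vanishes on $u$-free functions and on functions of $(x_u,x_S)$. If $\operatorname{osc}_ug\le s$ everywhere, then $f$ may be restricted to values in $[0,2s]$. Indeed, each slice $f(\cdot,x_S)$ can be shifted freely, and a slice with oscillation above $2s$ does worse than zero. In particular, the minimum is attained.

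**Tolerances.** Put $\gamma=\eta^5$, $K=12\eta^{-2}$, $M=9(K+1)$, $B=2M/\gamma$, and $C=\frac B\gamma\big(K+\frac{2(1+M)}\gamma\big)$. Define
$$\beta(p,r)=e^{-Cpr}\big(1+Me^{-B(p+r)}\big),\qquad p,r\in[0,1].$$
This function is symmetric, nonincreasing in each argument and Lipschitz, with values in $[e^{-C},1+M]$. Let $\delta=c\varepsilon/n^9$. For real $t\in[0,n]$, set
$$
\tau_t(u,S)=\begin{cases}
(1+t/n)\,\delta\,\beta\big(\kappa(u,a|b),\kappa(u,b|a)\big)&\text{if }S=\{a,b\},\ a\ne b,\\
A_1(1+t)\,\delta&\text{if }|S|=1,\\
A_2(n+t)\,\delta&\text{if }S=\varnothing.
\end{cases}
$$
The analysis uses two further scales, $\zeta=A_3n^3\delta$ and $\Lambda=A_4n^4\delta$.

The constants $1\le A_1\le A_2\le A_3\le A_4$ are fixed in this order in Appendix B, and $c>0$ is chosen last. The notation $O(\cdot)$ hides factors that depend only on $\eta$ and do not involve $c$. These factors, the $A_i$ and $1/c$ are all at most $2^{\mathrm{poly}(1/\eta)}$. We have
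$$\tau_{t+1/4}-\tau_t\ge\frac{e^{-C}\delta}{4n},\qquad \Lambda^2=O(c\delta/n). \tag{3}$$
We take $c$ small enough that $e^{8\Lambda}\le2$, that $\zeta\le\varepsilon/2$, and that every error written as $O(\Lambda^2)$ below is at most $e^{-C}\delta/(8n)$.

**Definition 2 (Removable).** Let $t=n-|R|$. A family $(u,S)$ is *removable in $R$* if $\lambda_R(u,S)\le\tau_t(u,S)$. It is *nearly removable in $R$* if $\lambda_R(u,S)\le\tau_{t+1/2}(u,S)$.

---
**Algorithm 1: PEEL**

1. Compute an empirical distribution $\widehat P$ whose marginals on at most three variables are correct within factors $e^{\pm\xi}$, where $\xi=\delta^2/n^5$. Set $R\gets V$.
2. For $t=0,\dots,n-1$:
   - For every family $(u,S)$ in $R$, compute $\widehat\lambda_R(u,S)$ by Algorithm 2, and compute $\widehat\tau_{t+1/4}(u,S)$ from $\widehat P$.
   - Choose any family $(v,S)$ with $\widehat\lambda_R(v,S)\le\widehat\tau_{t+1/4}(v,S)$. Report failure if there is none.
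   - Set $S_v\gets S$ and $R\gets R\setminus v$.
3. Return $\widehat Q(x)=\prod_v\widehat P(x_v\mid x_{S_v})$.
---

Call $R$ *regular* if some strictly positive two-parent network $Q$ on $R$ satisfies $\|\log P_R-\log Q\|_\infty\le\zeta$. The next theorem is the reason that the choice in step 2 can be arbitrary.

**Theorem 1.** *Let $R$ be regular, and let $(u,S_u)$ and $(v,S_v)$ be nearly removable in $R$, with $u\ne v$. Then some family $(u,S'_u)$ is removable in $R\setminus v$.*

A *certificate for $R$* is a sequence $(u_1,S_1),\dots,(u_{|R|},S_{|R|})$ that enumerates $R$ and in which each $(u_j,S_j)$ is removable in $\{u_1,\dots,u_j\}$. Its *potential* is $\Phi=\sum_j\ell_{u_j|S_j}$. Thus $e^\Phi$ is a strictly positive two-parent network on $R$. Repeated use of Theorem 1 shows that a certificate survives each removal.

**Proposition 2.** *Suppose $R$ has a certificate whose potential satisfies $\|\log P_R-\Phi\|_\infty\le\zeta$, and let $(v,S)$ be nearly removable in $R$. Then $R\setminus v$ has a certificate whose potential $\Phi'$ satisfies*
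$$\|\Phi-\Phi'-\ell_{v|S}\|_\infty\le A_3\,|R|\,n\delta .$$

### 3.1 Testing removability

The leak depends on $P(x_u\mid x_{R\setminus u})$. After inexact removals, this conditional may contain interactions of arbitrarily high order, and their size can be comparable to the tolerances. We estimate it by logistic regression, as is common for Markov random fields [18, 23]. The features come from the part of the network that has already been learned.

Let $D=V\setminus R$, and consider the kernel
$$\Pi(x_D\mid x_R)=\prod_{v\in D}P(x_v\mid x_{S_v}).$$
It can be sampled in reverse order of removal. Fix a symbol $0\in\Sigma$. Let $\chi_1,\chi_2,\dots$ list the $O(n^3)$ indicators $\mathbf 1[x_T=y]$ with $T\subseteq V$, $|T|\le3$ and $y\in(\Sigma\setminus0)^T$. The features are
$$\psi_m(x_R)=\mathbb E_\Pi[\chi_m\mid x_R].$$

---
**Algorithm 2: EstimateLeak$(u,S,R)$**

1. Approximate the $\psi_m$ by functions $\widehat\psi_m$. To do so, simulate $\Pi$ with the tables of $\widehat P$, using one list of random seeds for all $x_R$.
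2. On fresh samples, fit $p_\theta(x_u\mid x_{R\setminus u})\propto\exp\sum_m\theta_m\widehat\psi_m(x_R)$ by approximately minimizing the log loss over a box $|\theta_m|\le O(n)$. Call the result $\widehat\theta$.
3. On fresh samples, estimate and return $N_{u,S}\big(p_{\widehat\theta}/\widehat P(x_u\mid x_S)\big)$.
---

**Proposition 3.** *Suppose $R$ has a certificate whose potential satisfies*
$$\Big\|\log P-\sum_{v\in D}\ell_{v|S_v}-\Phi\Big\|_\infty\le\zeta,$$
*and suppose $\widehat P$ has the accuracy required in Algorithm 1. Then, with probability at least $1-\alpha'$, Algorithm 2 returns $\lambda_R(u,S)+O(\Lambda^2)$. It uses $O(\mathrm{poly}(n,1/\delta,\log(1/\alpha')))$ samples and time.*

### 3.2 Analysis

Proposition 2 ensures that a removable family is always available. Proposition 3 ensures that PEEL accepts every removable family and accepts only nearly removable ones. Together they give our main result.

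**Theorem 2.** *For every $\eta$-positive two-parent network $P$, PEEL returns a two-parent network satisfying (2) with probability at least $1-\alpha$. Its sample size and running time are at most*
$$2^{\mathrm{poly}(1/\eta)}\cdot\mathrm{poly}\big(n,1/\varepsilon,\log(1/\alpha)\big),$$
*where the degrees of both polynomials are absolute constants.*

The theorem covers, for example, directed grids whose variables have been shuffled, circuits of noisy two-input gates with unbounded fan-out, and polytrees of in-degree two with unknown skeleton. In the last case the output need not be a polytree. By (2), every conditional probability under $\widehat Q$ is correct within a factor $e^{\pm2\varepsilon}$, even when the conditioning event is exponentially rare.

## 4 Concluding Remarks

We showed that networks of in-degree two with tables bounded away from zero can be learned in polynomial time, with no other assumption on the graph or the tables. This answers the question of [6] for that class. We did not optimize the degree of the polynomial, which is large, and the dependence on $1/\eta$ is exponential. We make no claim about tables with zero entries or about larger in-degree. Appendix C shows that elimination in arbitrary order fails with three parents, even with exact tests.

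# Appendix

## A Exact elimination

The inductions in Propositions 1 and 2 follow the usual passage from a diamond property to confluence [4]. A *mixed difference* of $g$ in $(u,v)$ is an expression $g(i,j)-g(i',j)-g(i,j')+g(i',j')$ in the values of $(x_u,x_v)$, with the other coordinates fixed.

**Proof of Proposition 1.** Let $H_R$ be the graph that joins two variables when they are dependent given the rest of $R$. Equivalently, $\log P_R$ has a nonzero mixed difference in them. Changing one coordinate at a time shows that $\ell_{u|R\setminus u}$ is a function of $(x_u,x_S)$ exactly when $S$ contains all neighbors of $u$. The neighbors therefore form the Markov boundary.

Suppose $v$ has neighbor set $S$ with $|S|\le2$. Since $\log P_{R\setminus v}=\log P_R-\ell_{v|S}$, the only remaining pair whose adjacency can change is $S$. Each member of $S$ loses the neighbor $v$ and gains at most one neighbor. Hence no degree increases. Moreover, one query updates the graph, as in the boundary update of [2, 19]. This gives the query bound.

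If the process empties $R$, the chain rule exhibits $P$ as a two-parent network.

For the converse, we show by induction on $|R|$ that if $P_R$ is a two-parent network and $v$ has degree at most two in $H_R$, then $P_{R\setminus v}$ is a two-parent network. Let $u$ be a sink of the network on $R$. It has degree at most two, and $P_{R\setminus u}$ is a two-parent network. If $u=v$, we are done. Otherwise $v$ has degree at most two in $H_{R\setminus u}$, so $P_{R\setminus\{u,v\}}$ is a two-parent network by induction. Since $u$ has degree at most two in $H_{R\setminus v}$, it can be appended as a sink.

Every marginal reached by the process is thus a two-parent network, and its sink is available for deletion. ∎

## B Proofs

### B.1 Preliminary lemmas

**Lemma 1.**

(a) *$P(x_T)\ge\eta^{|T|}$ for every $T$. Hence $\kappa(u,v|W)\le1-\gamma$ when $|W|\le3$.*

(b) *If $\ell,\ell'$ are logarithms of positive conditional laws of $x_u$, then $|\ell-\ell'|\le\operatorname{osc}_u(\ell-\ell')$. If $U\subseteq W$ and $g$ is a function of $(x_u,x_U)$, then $\|\ell_{u|U}-g\|_\infty\le\|\ell_{u|W}-g\|_\infty$. The latter holds for every strictly positive distribution.*

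(c) *If $S\cup u\subseteq R'\subseteq R$, then $\lambda_{R'}(u,S)\le\lambda_R(u,S)$.*

(d) *$\frac12\lambda_R(u,S)\le\big\|\max_{x_u}|\rho^R_{u,S}-1|\big\|_2\le2\lambda_R(u,S)$.*

(e) *If $(u,S)$ is a family in $R$ and $T\subseteq R\setminus u$ has $|T|\le13$, then $\|\ell_{u|S\cup T}-\ell_{u|S}\|_\infty\le2\eta^{-24}\lambda_R(u,S)$.*

*Proof.* (a) Sample in topological order. Each member of $T$ takes its prescribed value with conditional probability at least $\eta$. The cross ratios that define $\kappa(u,v|W)$ are therefore at most $\eta^{-10}$, which gives $\kappa\le(1-\eta^5)/(1+\eta^5)$.

(b) As $x_u$ varies, $\ell-\ell'$ cannot be always positive or always negative. For the second claim, $P(x_u\mid x_U)$ is an average of values of $P(x_u\mid x_W)$.

(c) For each fixed value of $x_u$, $\rho^{R'}_{u,S}$ is the conditional expectation of $\rho^R_{u,S}$ given $x_{R'\setminus u}$. Apply Jensen's inequality.

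(d) Write $\rho=\rho^R_{u,S}$. Taking $f=1$ gives the first inequality. For the second, let $f$ be optimal. Let $\mathsf A$ average $x_{R\setminus u}$ conditionally on $x_S$, with $x_u$ held as a fixed parameter. Then $\mathsf A\rho=1$ and $\mathsf Af=f$, so $\rho-1=(I-\mathsf A)(\rho-f)$. Also, $\rho-1$ has mean zero under $P(x_u\mid x_S)$. Therefore
$$\max_{x_u}|\rho-1|\le\operatorname{osc}_u(\rho-1)\le\operatorname{osc}_u(\rho-f)+\mathsf A\operatorname{osc}_u(\rho-f).$$
Now take $L^2$ norms.

(e) Let $R'=S\cup T\cup u$. Each configuration of $S\cup T$ has probability at least $\eta^{15}$, so (c) and (d) give $|\rho^{R'}_{u,S}-1|\le2\eta^{-8}\lambda_R(u,S)$ everywhere. Since $\rho^{R'}_{u,S}\ge\eta^{16}$, the bound on its logarithm follows. ∎

**Lemma 2.** *For all $p,q,r\in[0,1-\gamma]$,*
$$\beta(pq,r)\ \ge\ \beta(p,r)+p\,\beta(p,q)+Kp\min\{\beta(p,r),\beta(p,q)\}.$$

*Proof.* Put $m=Me^{-B(p+r)}$, $m'=Me^{-B(pq+r)}$ and $z=p(1+Me^{-Bp})$. Note that $m'\ge m$. Multiply the desired inequality by $e^{Cpqr}$. Its left side becomes $1+m'$, and
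$$e^{Cpqr}\beta(p,r)\le e^{-C\gamma pr}(1+m),\qquad e^{Cpqr}\,p\,\beta(p,q)\le e^{-C\gamma pq}z .$$

*Case 1: $r\le1/B$.* Bound the minimum by $\beta(p,q)$. Since $C\gamma\ge B$, it suffices to prove $m'-m\ge(K+1)e^{-Bpq}z$. Let $s=\min\{1,B\gamma p\}$. Then
$$m'-m=Me^{-Br}e^{-Bpq}\big(1-e^{-Bp(1-q)}\big)\ge\tfrac M6e^{-Bpq}s .$$
Moreover, $p\le s$ and $pe^{-Bp}\le\min\{p,1/B\}\le s/(B\gamma)$. Hence $z\le\frac32s$, and the claim follows from $M=9(K+1)$.

*Case 2: $r>1/B$.* Bound the minimum by $\beta(p,r)$. We have $z\le(1+M)p$ and $z\le1-\gamma+M/B=1-\gamma/2$. By the choice of $C$,
$$(1+Kp)e^{-C\gamma pr}\le e^{-2(1+M)p/\gamma}\le e^{-z/(1-z)}\le1-z .$$
The rescaled right side is therefore at most $(1-z)(1+m)+z\le1+m'$. ∎

The next lemma turns the $L^2$ bound of Definition 2 into a uniform bound. It loses a polynomial factor, but that loss will affect only second-order terms.

**Lemma 3.** *For a suitable $A_4$, the following holds. If $R$ is regular and $(v,S)$ is nearly removable in $R$, then $\|\ell_{v|W}-\ell_{v|S}\|_\infty\le\Lambda$ whenever $S\subseteq W\subseteq R\setminus v$.*

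*Proof.* Let $Q$ witness regularity. In this proof, parents are taken in $Q$. Fix a topological order $w_1,\dots,w_{|R|}$, put $R_j=\{w_1,\dots,w_j\}$, and let $v=w_{j_0}$. Write
$$h_U=\log Q(x_v\mid x_U),\qquad [g]=\|\operatorname{osc}_vg\|_\infty.$$
Call $Y\subseteq R_j\setminus v$ a *$(k,s)$-screen in $R_j$* if $[h_{Y\cup T}-h_Y]\le s$ for all $T\subseteq R_j\setminus v$ with $|T|\le k$.

All tolerances are $O(n\delta)$, and all marginals of $Q$ and $P_R$ agree within $e^{\pm\zeta}$. By Lemma 1(e), $S$ is a $(13,s_0)$-screen in $R$ with $s_0=O(\zeta)$.

Set $Y_{|R|}=S$. For $j=|R|,\dots,j_0+1$, write $w=w_j$ and define $Y_{j-1}$ as follows.

- If $w\notin Y_j$, let $Y_{j-1}=Y_j$.
- If $w\in Y_j$ and $v\in\mathrm{Pa}(w)$, let $Y_{j-1}=(Y_j\cup\mathrm{Pa}(w))\setminus\{v,w\}$. We say that $w$ is *replaced*.
- If $w\in Y_j$ and $v\notin\mathrm{Pa}(w)$, let $Y_{j-1}=Y_j\setminus w$. We say that $w$ is *dropped*.

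The size of the set never increases, because $w$ has at most two parents. Hence at most two drops occur.

*Runs without drops.* Suppose $Y_i$ is a $(k+2,s)$-screen in $R_i$, and no drop occurs on the way from $i$ down to $j$. Let $J$ be the set of variables replaced on the way. Then $Y_i\subseteq J\cup Y_j$, and all parents of members of $J$ lie in $J\cup Y_j\cup v$. The law of $x_J$ given $x_{R_j}$ therefore depends only on $(x_v,x_{Y_j})$. So, for $T\subseteq R_j\setminus v$, the functions
$$h_{Y_j\cup T}-h_{Y_j}\qquad\text{and}\qquad h_{Y_i\cup Y_j\cup T}-h_{Y_i\cup Y_j}$$
differ by a $v$-free function. Comparing both terms on the right with $h_{Y_i}$ shows that $Y_j$ is a $(k,2s)$-screen in $R_j$.

*Drops.* Suppose $Y_j$ is a $(k+2,s)$-screen in $R_j$ and $w=w_j$ is dropped. For $T\subseteq R_{j-1}\setminus v$ with $|T|\le k$, put $U=Y_{j-1}\cup T\cup\mathrm{Pa}(w)$. Then $h_U=h_{U\cup w}$. Let $g$ be $h_{Y_j}$ with $x_w$ set to $0$. By the first part of Lemma 1(b), $\|h_U-g\|_\infty\le s$. By the second part, both $h_{Y_{j-1}\cup T}$ and $h_{Y_{j-1}}$ are within $s$ of $g$. Hence $Y_{j-1}$ is a $(k,4s)$-screen in $R_{j-1}$.

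There are at most three runs and two drops. Thus every $Y_j$ is a $(3,128s_0)$-screen in $R_j$.

*Telescoping.* Let $d_j=[h_{R_j\setminus v}-h_{Y_j}]$. Since $h_{R_{j_0}\setminus v}=h_{Y_{j_0}\cup\mathrm{Pa}(v)}$, we have $d_{j_0}\le128s_0$. For $j>j_0$, put $w=w_j$ and $U=(Y_{j-1}\cup\mathrm{Pa}(w))\setminus v$. Up to $v$-free functions,
$$h_{R_j\setminus v}-h_{R_{j-1}\setminus v}=\log Q(x_w\mid x_{\mathrm{Pa}(w)})=h_{U\cup w}-h_U .$$
The sets $U\cup w$ and $U$ extend $Y_j$ and $Y_{j-1}$, respectively, by at most three elements. Hence $d_j\le d_{j-1}+256s_0$, and $d_{|R|}\le256ns_0$.

Returning to $P$ gives
$$\|\ell_{v|R\setminus v}-\ell_{v|S}\|_\infty\le256ns_0+4\zeta=O(n^4\delta).$$
This bound fixes $A_4$. Lemma 1(b) extends it to every $W$. ∎

**Lemma 4.** *Assume the hypotheses of Theorem 1, and suppose $v\in S_u$. Put $Z=(S_u\cup S_v)\setminus\{u,v\}$, $\kappa=\kappa(u,v|Z)$, $\lambda_u=\lambda_R(u,S_u)$ and $\lambda_v=\lambda_R(v,S_v)$. Then*
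$$\lambda_{R\setminus v}(u,Z)\le\lambda_u+\kappa\lambda_v+K\kappa\min\{\lambda_u,\lambda_v\}+O(\Lambda^2).$$

*Proof.* Note that $|Z|\le3$ and $\lambda_u,\lambda_v=O(\Lambda)$. Write $y=x_{R\setminus\{u,v\}}$ and
$$E=\log P(x_u,x_v\mid y)-\log P(x_u,x_v\mid x_Z).$$
Up to a $u$-free function, $E$ equals $\ell_{u|R\setminus u}-\ell_{u|Z\cup v}$. Lemma 3 gives $\operatorname{osc}_uE\le4\Lambda$, and likewise $\operatorname{osc}_vE\le4\Lambda$. Since $E$ is the log ratio of two laws of $(x_u,x_v)$, it follows that $|E|\le8\Lambda$.

Define three averaging operators:
$$\mathsf M_ug=\sum_{x_u}P(x_u\mid x_Z)g,\qquad \mathsf M_vg=\sum_{x_v}P(x_v\mid x_Z)g,\qquad \mathsf Tg=\sum_{x_v}P(x_v\mid x_u,x_Z)g .$$
The first two commute. Put $\mathsf G=(I-\mathsf M_u)(I-\mathsf M_v)$. We have $\rho^{R\setminus v}_{u,Z}=\mathsf Te^E=1+\mathsf TE+O(\Lambda^2)$, and
$$\mathsf TE=\mathsf M_vE+\mathsf T\mathsf M_uE+\mathsf T\mathsf GE-\mathsf M_u\mathsf M_vE. \tag{4}$$
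The last term is $u$-free. We bound $N_{u,Z}$ of each of the other three.

Let $g_u=\rho^R_{u,S_u}-f$ with $f$ optimal in Definition 1, so that $\|\operatorname{osc}_ug_u\|_2=\lambda_u$. Define $g_v$ in the same way. By Lemma 3, $\log\rho^R_{u,S_u}=\rho^R_{u,S_u}-1+O(\Lambda^2)$, and similarly for $v$. Hence, uniformly in $x$,
$$
\begin{aligned}
E&=g_u+(\text{a $u$-free function})+(\text{a function of }x_u,x_v,x_Z)+O(\Lambda^2),\\
E&=g_v+(\text{a $v$-free function})+(\text{a function of }x_u,x_v,x_Z)+O(\Lambda^2).
\end{aligned}\tag{5}
$$

*First term.* Use the first line of (5). The seminorm $N_{u,Z}$ vanishes on the images of the two middle terms under $\mathsf M_v$. Since $P(x_v\mid x_Z)\le e^{8\Lambda}P(x_v\mid y)$,
$$\operatorname{osc}_u\mathsf M_vg_u\le e^{8\Lambda}\,\mathbb E[\operatorname{osc}_ug_u\mid y].$$
Thus $N_{u,Z}(\mathsf M_vE)\le\lambda_u+O(\Lambda^2)$.

*Second term.* Use the second line of (5). The operator $\mathsf T\mathsf M_u$ sends $v$-free functions to $u$-free functions, so the middle terms again contribute nothing. By (1),
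$$\operatorname{osc}_u\mathsf T\mathsf M_ug_v\le\kappa\operatorname{osc}_v\mathsf M_ug_v\le\kappa e^{8\Lambda}\,\mathbb E[\operatorname{osc}_vg_v\mid y].$$
Thus $N_{u,Z}(\mathsf T\mathsf M_uE)\le\kappa\lambda_v+O(\Lambda^2)$.

*Third term.* The operator $\mathsf G$ annihilates both $u$-free and $v$-free functions, so either line of (5) may be used. For any $g$, the function $\mathsf Gg$ has mean zero under $P(x_v\mid x_Z)$, which is a mixture of the laws $P(x_v\mid x'_u,x_Z)$. Applying (1) to $\mathsf Gg$ with its argument $x_u$ fixed gives $|\mathsf T\mathsf Gg|\le\kappa\operatorname{osc}_v\mathsf Gg$. Also, $|\mathsf Gg|\le2\max_{x_v}\operatorname{osc}_ug$, and the same holds with $u$ and $v$ exchanged. Therefore
$$\operatorname{osc}_u\mathsf T\mathsf Gg\le8\kappa\min\Big\{\max_{x_v}\operatorname{osc}_ug,\ \max_{x_u}\operatorname{osc}_vg\Big\}.$$
Both $P(x_v\mid y)$ and $P(x_u\mid y)$ are at least $e^{-8\Lambda}\eta^4\ge\eta^4/2$. Hence $\|\max_{x_v}\operatorname{osc}_ug_u\|_2\le\sqrt2\,\eta^{-2}\lambda_u$, and symmetrically for $g_v$. As $8\sqrt2\,\eta^{-2}\le K$, we obtain
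$$N_{u,Z}(\mathsf T\mathsf GE)\le K\kappa\min\{\lambda_u,\lambda_v\}+O(\Lambda^2).$$

Substituting the three bounds into (4) proves the lemma. ∎

**Lemma 5.** *In the setting of Lemma 4, suppose $S_u=\{v,b\}$ and $S_v\setminus u=\{a\}$, with $a\ne b$. Put $p=\kappa(u,v|b)$, $q=\kappa(v,a|u)$ and $r=\kappa(u,b|v)$. Then*
$$\kappa(u,v|a,b)=p+O(\Lambda),\qquad \kappa(u,v|a)=p+O(\Lambda),$$
$$\kappa(u,b|a)=r+O(\Lambda),\qquad \kappa(u,a|b)\le pq+O(\Lambda).$$

*Proof.* We abbreviate $x_u$ to $u$, and so on. By Lemma 3,
$$P(u,v,a,b)=P(u\mid v,b)\,P(v,a,b)\,e^{O(\Lambda)}=P(v\mid u,a)\,P(u,a,b)\,e^{O(\Lambda)} .$$
We read both products as matrices in two of the four variables, with the other two fixed, and discard row and column scalings.

- As matrices in $(u,v)$, they give the first two claims.
- As matrices in $(u,b)$, they give the third claim.
- As matrices in $(v,a)$, they give $\kappa(v,a|b)=q+O(\Lambda)$.

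Finally, sum the first product over $v$. For fixed $b$, this expresses $P(u,a,b)$ as the matrix product of $P(u\mid v,b)$ and $P(v,a,b)$, up to entrywise factors $e^{O(\Lambda)}$. The last claim follows from (1). ∎

**Lemma 6.** *In the setting of Lemma 4, suppose $u\notin S_v$. Then*
$$\lambda_{R\setminus v}(u,S_u\setminus v)\le K'(\lambda_u+\lambda_v),$$
*where $K'\ge K+2$ is a constant of size $\mathrm{poly}(1/\eta)$ that does not depend on the $A_i$.*

*Proof.* The functions $\ell_{u|Z\cup v}$ and $\ell_{v|Z\cup u}$ have the same mixed differences in $(u,v)$. By Lemma 1(e), the first is within $O(\lambda_u)$ of $\ell_{u|S_u}$, and the second is within $O(\lambda_v)$ of the $u$-free function $\ell_{v|S_v}$. So the mixed differences of $\ell_{u|S_u}$ in $(u,v)$ are $O(\lambda_u+\lambda_v)$.

By Lemma 1(b), changing $x_v$ changes $\ell_{u|S_u}$ by $O(\lambda_u+\lambda_v)$, and therefore
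$$\|\ell_{u|S_u}-\ell_{u|S_u\setminus v}\|_\infty=O(\lambda_u+\lambda_v).$$
Both conditional probabilities are at least $\eta^3$. Hence $\rho^R_{u,S_u}$ and $\rho^R_{u,S_u\setminus v}$ differ by $O(\lambda_u+\lambda_v)$ everywhere. Parts (d) and (c) of Lemma 1 finish the proof. All constants came from Lemma 1, so they do not involve the $A_i$. ∎

### B.2 Main Results

**Proof of Theorem 1.** Put $\bar\beta=2(1+M)$, and fix $A_1=4K'\bar\beta$ and $A_2=4K'A_1$. Let $t=n-|R|\le n-2$. A nearly removable family has leak at most $\bar\beta\delta$ if it has two parents, and at most $A_1(t+\frac32)\delta\le A_1n\delta$ if it has one. We must find $S'_u$ with $\lambda_{R\setminus v}(u,S'_u)\le\tau_{t+1}(u,S'_u)$. Errors of size $O(\Lambda^2)$ are absorbed using (3).

If $v\notin S_u$, take $S'_u=S_u$ and apply Lemma 1(c). From now on assume $v\in S_u$, and use the notation of Lemma 4.

*Case 1: $u\in S_v$.* Take $S'_u=Z$ and apply Lemma 4. There are four possibilities.

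1. $|S_u|=|S_v|=2$ and $|Z|=2$. Let $p,q,r$ be as in Lemma 5, and put $\delta'=(1+(t+\frac12)/n)\delta$. Then
$$\lambda_u\le\delta'\beta(p,r),\qquad\lambda_v\le\delta'\beta(p,q)+O(\Lambda^2),\qquad\kappa=p+O(\Lambda).$$
Lemmas 4, 2 and 5, in this order, give
$$\lambda_{R\setminus v}(u,Z)\le\delta'\beta(pq,r)+O(\Lambda^2)\le\tau_{t+1/2}(u,Z)+O(\Lambda^2)\le\tau_{t+1}(u,Z).$$
The middle step uses that $\beta$ is nonincreasing and Lipschitz.

2. $|S_u|=|S_v|=2$ and $|Z|=1$. The new leak is at most $(K+2)\bar\beta\delta+O(\Lambda^2)\le A_1\delta$.

3. One of $S_u,S_v$ has size one and the other has size two. Then $|Z|=1$. Bound the minimum in Lemma 4 by the leak of the family with two parents. The new leak is at most
$$A_1(t+\tfrac32)\delta+(K+1)\bar\beta\delta+O(\Lambda^2)\le A_1(t+2)\delta .$$

4. $|S_u|=|S_v|=1$. Then $Z=\varnothing$, and the new leak is at most $(K+2)A_1n\delta+O(\Lambda^2)\le A_2n\delta$.

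*Case 2: $u\notin S_v$ and $|S_v|\le1$.* Take $S'_u=Z$, and note that $|Z|\le|S_u|$. By Lemma 3, $\ell_{v|Z\cup u}$ is within $\Lambda$ of a $u$-free function, so $\kappa=O(\Lambda)$. Lemma 4 gives
$$\lambda_{R\setminus v}(u,Z)\le\tau_{t+1/2}(u,S_u)+O(\Lambda^2).$$
If $|Z|\le1$, then $\tau_{t+1/2}(u,S_u)\le\tau_{t+1/2}(u,Z)$. If $|Z|=2$, then Lemma 5 applies, and $pq\le p$ gives the same inequality up to $O(\Lambda^2)$. In both cases the new leak is at most $\tau_{t+1}(u,Z)$.

*Case 3: $u\notin S_v$ and $|S_v|=2$.* Take $S'_u=S_u\setminus v$ and apply Lemma 6. If $|S_u|=2$, the new leak is at most $2K'\bar\beta\delta\le A_1\delta$, and $|S'_u|=1$. If $|S_u|=1$, it is at most $2K'A_1n\delta\le A_2n\delta$, and $S'_u=\varnothing$. ∎

**Proof of Proposition 2.** Every tolerance is at most $2A_2n\delta$. Fix $A_3=16\eta^{-24}A_2$. For a nearly removable family, the error in Lemma 1(e) is then at most $A_3n\delta/4$.

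We use induction on $|R|$. Let $(u,S_u)$ be the last family of the certificate. The preceding families form a certificate for $R\setminus u$, with potential $\Phi_0=\Phi-\ell_{u|S_u}$. Summing out $x_u$ gives $\|\log P_{R\setminus u}-\Phi_0\|_\infty\le\zeta$.

If $u=v$, which covers the base case, take $\Phi'=\Phi_0$. Both $\ell_{v|S}$ and $\ell_{v|S_u}$ are within $A_3n\delta/4$ of $\ell_{v|S\cup S_u}$, so the claim holds.

Suppose $u\ne v$. The set $R$ is regular, with witness $e^\Phi$. Applying Theorem 1 in both directions gives a family $(u,S'_u)$ removable in $R\setminus v$ and a family $(v,S')$ removable in $R\setminus u$. By induction, $R\setminus\{u,v\}$ has a certificate with potential $\Phi_1$ such that
$$\|\Phi_0-\Phi_1-\ell_{v|S'}\|_\infty\le A_3(|R|-1)n\delta . \tag{6}$$
Appending $(u,S'_u)$ gives a certificate for $R\setminus v$, with potential $\Phi'=\Phi_1+\ell_{u|S'_u}$.

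Let $U=(S_u\cup S\cup S'_u\cup S')\setminus\{u,v\}$, so that $|U|\le8$. By the chain rule,
$$\ell_{u|U\cup v}+\ell_{v|U}=\ell_{v|U\cup u}+\ell_{u|U}.$$
Apply Lemma 1(e) to these four terms, in the sets $R$, $R\setminus u$, $R$ and $R\setminus v$ respectively. This yields
$$\|\ell_{u|S_u}+\ell_{v|S'}-\ell_{v|S}-\ell_{u|S'_u}\|_\infty\le A_3n\delta .$$
Adding this bound to (6) completes the induction. ∎

**Proof of Proposition 3.** *A linear model for $\log P_R$.* Let $G=\log P-\sum_{v\in D}\ell_{v|S_v}-\Phi$, so that $\|G\|_\infty\le\zeta$. Summing $P=\Pi e^{\Phi+G}$ over $x_D$ gives
$$\log P_R=\Phi+\log\mathbb E_\Pi[e^G\mid x_R]=\mathbb E_\Pi[\Phi+G\mid x_R]+O(\zeta^2).$$
The function $\Phi+G$ is a sum of functions of at most three variables, and its uniform norm is $O(n)$. It therefore has an expansion $\sum_m\theta^*_m\chi_m$. By Möbius inversion, each coefficient is a signed sum of at most eight values of the function, so $|\theta_m^*|=O(n)$. This bound specifies the box in Algorithm 2. We have shown that
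$$\log P_R=\sum_m\theta^*_m\psi_m+O(\zeta^2)\quad\text{uniformly in }x_R. \tag{7}$$

*Step 1.* Replacing the tables of $\Pi$ by those of $\widehat P$ changes each $\psi_m$ by $O(n\xi)$. Each random seed determines a map from $x_R$ to $x_D$, and $\widehat\psi_m$ averages $\chi_m$ over the seeds. By Hoeffding's inequality and a union bound over all $m$ and all $|\Sigma|^{|R|}$ inputs, $O(\xi^{-2}(n+\log(1/\alpha')))$ seeds make the simulation error at most $\xi$ everywhere, except with probability $\alpha'/3$. Since $\sum_m|\theta^*_m|=O(n^4)$ and $n^5\xi=\delta^2$, equation (7) remains true with $\widehat\psi_m$ in place of $\psi_m$.

*Step 2.* Write $p^*=P(x_u\mid x_{R\setminus u})$. By (7), $|\log p^*-\log p_{\theta^*}|=O(\zeta^2)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives $\mathbb E\,\mathrm{KL}(p^*\|p_{\theta^*})=O(\zeta^4)$.

On the box, the log loss is convex, bounded by $O(n^4)$, and $1$-Lipschitz in $\|\theta\|_1$. Hoeffding's inequality on a net of the box shows that polynomially many samples estimate the expected loss uniformly within $\delta^4$, except with probability $\alpha'/3$. Projected subgradient descent minimizes the empirical loss within $\delta^4$ in polynomial time. Hence $\mathbb E\,\mathrm{KL}(p^*\|p_{\widehat\theta})=O(\zeta^4)$, and Pinsker's inequality gives
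$$\Big\|\max_{x_u}|p_{\widehat\theta}-p^*|\Big\|_2=O(\zeta^2).$$

*Step 3.* Let $g=p_{\widehat\theta}/\widehat P(x_u\mid x_S)$. Since $P(x_u\mid x_S)\ge\eta^3$ and $N_{u,S}$ is a seminorm, $N_{u,S}(g)=\lambda_R(u,S)+O(\zeta^2)$.

The function $g$ is $O(1)$. By the remark after Definition 1, $N_{u,S}(g)^2$ is the minimum of an expected loss over a bounded box of dimension at most $|\Sigma|^3$. This loss is convex, bounded and Lipschitz. The same uniform convergence and optimization argument estimates the minimum within $\delta^4$, except with probability $\alpha'/3$. Taking the square root gives an error of at most $\delta^2$.

The total error is $O(\zeta^2)=O(\Lambda^2)$. All computations need only inverse-polynomial accuracy in $n/\delta$. ∎

**Proof of Theorem 2.** By Lemma 1(a) and Hoeffding's inequality, polynomially many samples give $\widehat P$ the required accuracy, except with probability $\alpha/2$. The estimated tolerances are then correct within $O(\delta\xi)$. Run each call of Algorithm 2 with $\alpha'=\alpha/(2n^4)$. There are at most $n^4$ calls.

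We show that, unless one of these estimates fails, the following invariant holds after $t$ removals: $R$ has a certificate whose potential satisfies
$$\Big\|\log P-\sum_{v\in D}\ell_{v|S_v}-\Phi\Big\|_\infty\le A_3\,t\,n^2\delta\le\zeta. \tag{8}$$

For $t=0$, take the true families in topological order. Each has leak zero in its prefix, and $\Phi=\log P$.

Assume (8) for some $t<n$. By Proposition 3 and (3), the algorithm accepts every removable family, and every family it accepts is nearly removable. The last family of the certificate is removable in $R$, so the algorithm does not report failure. Exponentiating (8) and summing over $x_D$ gives $\|\log P_R-\Phi\|_\infty\le\zeta$. Proposition 2 therefore applies to whichever family is chosen, and it yields (8) for $t+1$.

At $t=n$, the set $R$ is empty and $\Phi=0$. Each $S_v$ consists of at most two variables removed after $v$, so $\widehat Q$ is a two-parent network. Its tables are within factors $e^{\pm2\xi}$ of $P(x_v\mid x_{S_v})$. Hence
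$$\|\log P-\log\widehat Q\|_\infty\le\zeta+2n\xi\le\varepsilon .$$

Finally, $C$, $K'$ and the $A_i$ are polynomial in $1/\eta$, and $c$ is subject to a fixed number of constraints, each met by some $c\ge2^{-\mathrm{poly}(1/\eta)}$. Substituting $\delta=c\varepsilon/n^9$ into Proposition 3 gives the stated sample size and running time. ∎

## C An obstruction with three parents

Proposition 1 becomes false if "two" is replaced by "three". The example uses the known fact that a star–triangle reduction can raise the treewidth above three [3].

Take the graph on $\{v,a_1,a_2,a_3,b_1,b_2\}$ with edges $va_i$, $a_ib_j$ and $b_1b_2$, for all $i$ and $j$. Let $P$ be the Ising model on this graph with spins $\pm1$, unit couplings and no external field.

We can remove $a_1,a_2,a_3$ in turn, each with Markov boundary $\{v,b_1,b_2\}$. Only three variables remain, so $P$ is a strictly positive network of in-degree three.

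The variable $v$ also has a Markov boundary of size three. Summing it out first adds the term
$$\log\big(2\cosh(x_{a_1}+x_{a_2}+x_{a_3})\big)=\text{const}+J\sum_{i<j}x_{a_i}x_{a_j},\qquad J=\tfrac14\log\frac{\cosh3}{\cosh1}>0,$$
to the log density. All pairs among the five remaining variables now interact, so every Markov boundary has size four. A network of in-degree three has a sink whose Markov boundary has size at most three. This marginal is therefore not such a network, and the elimination cannot continue.
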